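# Near-Optimal Statistical Guarantees for Representation Transfer in Multitask Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation pretrained on diverse source tasks reduces the number of demonstrations needed to imitate an expert on a new task. Chan, Pereida and Bergstra (2023) quantified this with a policy error bound that decays as the fourth root of the sample sizes. Under their assumptions, we prove a faster bound and show that it is minimax optimal up to logarithmic factors for finite representation classes. The bound also improves on the known optimistic rates for multitask learning: with $N$ demonstrations per source task, the task-specific mappings cost $1/N$ rather than $1/\sqrt N$, with no dependence on the feature dimension or the number of actions. The improvement requires a new training procedure, since empirical risk minimization provably cannot attain it.

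## 1 Introduction

Imitation learning (IL) trains an agent from expert demonstrations, which are often the scarcest resource in an application. Multitask imitation learning (MTIL) saves demonstrations by learning a representation on $T$ source tasks and fitting only the last layer on the target task (Arora et al., 2020). Chan et al. (2023) bounded the resulting policy error using the task diversity of Tripuraneni et al. (2020). A better bound follows by combining the optimistic rates of Watkins et al. (2023) with the reduction of Ross and Bagnell (2010). We regard that combination as the state of the art, and ask what the best possible guarantee is.

This paper makes three contributions. (1) We prove a policy error bound in which the task-specific mappings cost $1/N$ even though the best softmax policy has nonzero loss. Optimistic rates give only $1/\sqrt N$ in this case. We also sharpen the cost of learning the representation, for both covering numbers and Rademacher complexity. (2) We prove a lower bound for all learners that matches every term of the covering-number bound up to logarithmic factors. (3) We show that empirical risk minimization (ERM), the procedure analyzed in earlier work, does pay $1/\sqrt N$, even when there are only two candidate representations.

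## 2 Preliminaries

A task is a discounted Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, rewards in $[0,1]$, initial distribution $\rho$ and discount factor $\gamma$. Let $H=1/(1-\gamma)$. A stationary policy $\pi$ has value function $v^\pi$ and discounted state distribution $\nu_\pi(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P(S_h=s;\pi)$.

The expert $\pi^*$ is optimal and deterministic, and plays $a^*(s)$ in state $s$. Demonstrations are independent pairs $(s,a^*(s))$ with $s\sim\nu_{\pi^*}$. The policy error is
$$\operatorname{Err}(\pi)=\mathbb E_{s\sim\rho}\big[v^{\pi^*}(s)-v^\pi(s)\big].$$

For logits $z\in\mathbb R^{|\mathcal A|}$, the log loss and the probability of a wrong action are
$$\ell(z,a)=-\log\operatorname{softmax}_a(z),\qquad w(z,a)=1-\operatorname{softmax}_a(z)\le\ell(z,a).$$

The letters $c,C$ and the relations $\lesssim,\gtrsim,\asymp$ involve only universal constants.

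## 3 Multitask Imitation Learning with Representation Transfer

The learner receives $N$ demonstrations from each source task $t\in[T]$ and $M$ from the target task $\tau$. Let $n=NT$. Policies have the form $\operatorname{softmax}(W\phi(s))$. The representation $\phi\in\Phi$ maps into the ball of radius $C_\Phi$ in $\mathbb R^D$. The task-specific mapping, or *head*, lies in $\mathcal F=\{W:\|W\|_F\le C_{\mathcal F}\}$. Let $R=C_{\mathcal F}C_\Phi$.

We keep the assumptions of Chan et al., which are listed in Appendix C.1. There are a true representation $\phi^*$ and true heads $W_t^*$ whose largest logit is the expert's action. In each task, some head on $\phi^*$ gives that action probability at least $1-\zeta$ in every state. The source tasks are $\sigma$-diverse (Definition 1).

Let $b\in(0,\log|\mathcal A|]$ be an upper bound on $\ell(W_t^*\phi^*(s),a_t^*(s))$ over all states and source tasks. This is not an extra assumption, because $b=\log|\mathcal A|$ is always valid. If the true heads are the ones that achieve probability $1-\zeta$, we can take $b\le2\zeta$.

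Let $g=\ell+(\ell-b)_+$. We fit a head on a sample $S$ by solving the convex problem
$$\operatorname{Fit}(\phi,S)=\arg\min_{W\in\mathcal F}\ \sum_{(s,a)\in S}g(W\phi(s),a)+4C_\Phi^2\|W\|_F^2.\tag{1}$$

The training phase selects $\hat\phi$ by one of two rules.

- **Rule (a).** Let $\Phi_0\subseteq\Phi$ be a finite net of radius $1/(16nC_{\mathcal F})$ in the metric $\max_s\|\phi(s)-\phi'(s)\|_2$. Fit heads for every $\phi\in\Phi_0$ on half of the data. Select the candidate that minimizes $\ell+\theta\ell^2$ on the other half.
- **Rule (b).** Minimize the empirical mean of $\ell+\theta w^2$ jointly over the representation and the source heads.

The transfer phase freezes $\hat\phi$ and fits a target head $\hat W_\tau$ using (1). Appendix D specifies $\theta$ and the data splits.

The guarantee for rule (b) uses the worst-case Rademacher complexity
$$\bar{\mathfrak R}_n(\Phi)=\max_{s_1,\dots,s_n}\mathbb E\sup_{\phi\in\Phi}\frac1n\sum_{i=1}^n\langle\epsilon_i,\phi(s_i)\rangle,$$
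where the $\epsilon_i$ are independent and uniform on $\{\pm1\}^D$.

**Theorem 1 (Transfer Imitation Learning Policy Error Bound).** *Suppose Assumptions 1–4 hold and the source tasks are $\sigma$-diverse. Let $\delta\in(0,1/2)$. With probability at least $1-2\delta$, the policy $\hat\pi=\operatorname{softmax}(\hat W_\tau\hat\phi)$ satisfies*
$$\operatorname{Err}(\hat\pi)\lesssim H^2\left(\zeta+\frac{R^2\log(1/\delta)}{M}+\frac{\varepsilon_{\rm rep}}{\sigma}\right),$$
*where $\varepsilon_{\rm rep}$ depends on the training rule.*

*(a) Under rule (a), with $K=\log(|\Phi_0|/\delta)$,*
$$\varepsilon_{\rm rep}=\frac{R^2\log(1/\delta)}{N}+\frac{RK}{NT}+\sqrt{\frac{b\zeta K}{NT}}.$$

*(b) Under rule (b), with $x=C_{\mathcal F}^2\bar{\mathfrak R}_{NT}(\Phi)^2+R^2/N$,*
$$\varepsilon_{\rm rep}=\tilde O\big(x+\sqrt{b\zeta x}\big).$$
*Here $\tilde O$ hides factors polylogarithmic in $n$, $D$, $|\mathcal A|$ and $1/\delta$.*

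The table compares bounds on $\operatorname{Err}/H^2$, omitting logarithms.

| Result | Bound |
|---|---|
| Chan et al. (2023), as stated | $\big[\zeta+R\sqrt{\lvert\mathcal A\rvert/M}+(C_{\mathcal F}\mathfrak R_n(\Phi)+R/\sqrt n)/\sigma\big]^{1/2}$ |
| Optimistic rates (Appendix A) | $\zeta+R^2/M+(x+\sqrt{\zeta x})/\sigma$ |
| Theorem 1(a) | $\zeta+R^2/M+(R^2/N+RK/n+\sqrt{b\zeta K/n})/\sigma$ |
| Theorem 1(b) | $\zeta+R^2/M+(x+\sqrt{b\zeta x})/\sigma$ |

The optimistic rate contains the term $R\sqrt{\zeta/N}/\sigma$, which no number of source tasks reduces. Part (a) removes it. With many tasks, error $O(H^2\zeta)$ therefore needs about $R^2/(\sigma\zeta)$ demonstrations per task instead of $R^2/(\sigma^2\zeta)$. When $b\le2\zeta$, both parts also shrink the remaining square-root term by a factor $\sqrt\zeta$.

**Remark 1.** For a Lipschitz neural network with bounded weights, $K$ is at most the number of parameters times a logarithmic factor. Part (b) covers networks controlled by norms instead. The usual norm-based Rademacher bounds hold for all bounded inputs, so they also bound the worst-case complexity.

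**Remark 2.** Two features of the statement in Chan et al. cannot be kept. First, it bounds the value gap at every state. The correct action cannot be identified at an unvisited state whose feature is orthogonal to all others, so we average over $\rho$. The gap at a state $s$ is then at most $\operatorname{Err}/\rho(s)$.

Second, it has no term for the cost of the source heads, because its contraction step treats those heads as fixed. Theorem 2 shows that such a term is necessary. Take $\gamma=1/2$, $\sigma=1$, $N=R^2$, $b=\zeta=1/N$, $k=M=N^4$ and $T=N^{10}$. The first row of the table is then $O(1/R)$, while every learner has error $\Omega(\log^{-7}R)$ with probability at least $1/3$ on some instance.

## 4 Lower Bounds

We address two questions: *(i)* can any learner improve on Theorem 1, and *(ii)* could a better analysis of ERM have given the same result?

For the first question, a learner is any randomized map from the source and target demonstrations to a stationary policy. It may know $\Phi$ and all parameters, and it need not freeze a representation. Let
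$$m=10+\log(1/\zeta),\qquad\Lambda=10+\log(NTR/\zeta).$$

**Theorem 2 (Minimax Lower Bound).** *Let $\zeta\in(0,1/4]$, $b\in[\zeta,1/2]$, $\sigma\in(0,1]$ and $\gamma\in[0,1)$. Let $N,T,M\ge1$ and $k\ge128$ be integers, and suppose $R\ge\max\{1,C\Lambda^3\}$. For every learner there is a $\sigma$-diverse instance satisfying Assumptions 1–4 with these parameters, two actions and $|\Phi|\le2^k$, on which, with probability at least $1/3$,*
$$\operatorname{Err}\ge c\Lambda^{-7}\min\{H,\ H^2\mathcal E\},$$
*where*
$$\mathcal E=\frac{R^2}{M}+\min\left\{\frac kM,\ \zeta+\frac1\sigma\left(\frac{R^2}{N}+\frac{Rk}{NT}+\sqrt{\frac{b\zeta k}{NT}}\right)\right\}.$$

Here $H$ is the trivial bound on the error, and $k/M$ is the usual cost of selecting a representation from target data alone. Whenever Theorem 1(a) improves on these two alternatives, it is optimal at constant confidence up to the factor $\Lambda^7$. In particular, the additive $\zeta$ cannot be removed.

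**Theorem 3 (Lower Bound for ERM).** *Let $\zeta\in(0,1/4]$, $R\ge Cm$ and $N\ge8mR^2/\zeta$. For all $T,M,\sigma,\gamma$ there is a $\sigma$-diverse instance satisfying Assumptions 1–4, with $|\Phi|=2$ and $b=\zeta$, such that the following holds with probability at least $1/2$. Minimizing the empirical source log loss selects a representation on which every target head has*
$$\operatorname{Err}\gtrsim\min\left\{H,\ \frac{H^2R}{\sigma}\sqrt{\frac{\zeta}{mN}}\right\}.$$

On the same instance, rule (a) has $\varepsilon_{\rm rep}\lesssim R^2/N+\zeta/\sqrt{NT}$ at constant confidence.

## 5 Conclusion and Future Directions

We have determined, up to logarithmic factors, the policy error achievable by transfer from diverse tasks for finite representation classes, and shown that ERM falls short of it. Some questions remain. We do not know whether the $1/N$ rate of part (a) can be combined with the Rademacher complexity of part (b). Rule (a) enumerates a net and is not efficient for large classes. Both rules use knowledge of the problem parameters. Finally, the lower bound excludes the regime in which $R$ is smaller than a power of $\log(NT/\zeta)$.

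## A Related Work

The closest upper bound is that of Watkins et al. (2023), who extend the optimistic rates of Srebro et al. (2010) to transfer under task diversity. Their source excess risk has the form $x+\sqrt{L^*x}$, where $L^*$ is the optimal source risk. Here $L^*\le2\zeta$. Reeve and Kabán (2020) give the multiclass version for a single task. Combining these with Lemma 1 gives the second row of our table, for which we claim no credit.

Zhang et al. (2024) obtain fast rates for regression with the square loss, and Cai et al. (2026) obtain sharp rates for estimating a shared linear subspace. Their models are well specified, whereas a bounded softmax policy cannot equal a deterministic expert. Foster et al. (2024) study single-task behavioural cloning from whole trajectories.

Several ideas in our proofs come from earlier work. Huang et al. (2017) and Tsuchiya and Ito (2024) derive fast rates from the curvature of the feasible set. Their bounds scale with the inverse norm of the mean gradient, which is large here when $\zeta$ is small. Theorem 4 avoids that factor by combining curvature with leave-one-out stability (Bousquet and Elisseeff, 2002) and the perceptron-style gradient bound used by Ji and Telgarsky (2019).

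We boost confidence as in Shalev-Shwartz et al. (2010), penalize second moments in the spirit of Maurer and Pontil (2009), and follow Maurer (2016) in Lemma 3. The absorbing-state MDP in the lower bounds is standard (Ross and Bagnell, 2010; Rajaraman et al., 2020). Aliakbarpour et al. (2024) and Alon et al. (2024) explain how small samples can conceal non-realizability, which is the principle behind Lemma 6(iii).

## B Theoretical Analysis

The analysis first bounds the source risk of the learned representation. Diversity then carries that bound to the target task, where risk is converted to policy error.

For a task $t$, let $L_t(W,\phi)$ and $G_t(W,\phi)$ be the expectations of $\ell(W\phi(s),a)$ and $g(W\phi(s),a)$ over a demonstration. Let $L_t(\phi)=\min_{W\in\mathcal F}L_t(W,\phi)$.

**Definition 1 ($\sigma$-diversity; Tripuraneni et al., 2020; Chan et al., 2023).** Let
$$\bar d(\phi)=\frac1T\sum_{t=1}^T\big[L_t(\phi)-L_t(W^*_t,\phi^*)\big].$$
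The source tasks are $\sigma$-diverse if $L_\tau(\phi)-L_\tau(\phi^*)\le\bar d(\phi)/\sigma$ for all $\phi\in\Phi$.

Since $\bar d$ is divided by $\sigma$, bounding the source risk by a multiple of its optimum would cost $\zeta/\sigma$. We need an excess risk bound with leading constant one. Part (ii) of the next result provides it.

**Theorem 4 (Head Risk Bound).** *Fix a task $t$ and $\phi\in\Phi$. Let $\hat W=\operatorname{Fit}(\phi,S)$, where $S$ consists of $n_0\ge0$ demonstrations, and let $G^\circ=\min_{W\in\mathcal F}G_t(W,\phi)$.*

*(i) We have $\mathbb E\,G_t(\hat W,\phi)\le5G^\circ+20R^2/(n_0+1)$.*

*(ii) Suppose some $W^\sharp\in\mathcal F$ makes the expert's logit exceed every other logit by at least $1$ in every state. Then $\mathbb E\,G_t(\hat W,\phi)\le G^\circ+36R^2/(n_0+1)$.*

A wrong representation need not satisfy the margin condition, and Theorem 3 exploits this. With held-out data, part (ii) is needed only for the net point nearest to $\phi^*$.

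**Theorem 5 (Learned Representation Risk Bound).** *In the setting of Theorem 1 with $\zeta\le1/4$, each rule satisfies $\bar d(\hat\phi)\lesssim\varepsilon_{\rm rep}$ with probability at least $1-\delta$.*

**Theorem 6 (Transfer Risk Bound).** *In the same setting, for every fixed $\hat\phi$, with probability at least $1-\delta$,*
$$L_\tau(\hat W_\tau,\hat\phi)\lesssim L_\tau(\hat\phi)+R^2\log(1/\delta)/M.$$

For a deterministic expert, the final conversion loses no square root.

**Lemma 1 (Policy Error Bound; cf. Ross and Bagnell, 2010).** *Every policy satisfies $\operatorname{Err}(\pi)\le H^2\,\mathbb E_{s\sim\nu_{\pi^*}}[1-\pi(a^*(s)\mid s)]$.*

*Proof.* Let $Q^\pi\in[0,H]$ be the action-value function. The performance difference identity (Kakade and Langford, 2002) states that
$$\operatorname{Err}(\pi)=H\,\mathbb E_{s\sim\nu_{\pi^*}}\sum_a\pi(a\mid s)\big[Q^\pi(s,a^*(s))-Q^\pi(s,a)\big].$$
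The bracket vanishes for $a=a^*(s)$ and is at most $H$ otherwise. $\square$

## C Detailed Proofs

### C.1 Assumptions

These are the assumptions of Chan et al., with their third and fourth merged.

**Assumption 1 (Bounded Representation).** $\|\phi(s)\|_2\le C_\Phi$ for all $\phi\in\Phi$ and $s\in\mathcal S$.

**Assumption 2 (Linear Heads).** $\mathcal F=\{W\in\mathbb R^{|\mathcal A|\times D}:\|W\|_F\le C_{\mathcal F}\}$.

**Assumption 3 (Deterministic Experts with a Shared Representation).** There is $\phi^*\in\Phi$ such that every task $t\in[T]\cup\{\tau\}$ has a head $W_t^*\in\mathcal F$ with $a^*_t(s)=\arg\max_a(W_t^*\phi^*(s))_a$ for all $s$.

**Assumption 4 (Realizability).** For some $\zeta\in(0,1/2)$, every task has a head $W_t^\sharp\in\mathcal F$ with $w(W_t^\sharp\phi^*(s),a^*_t(s))\le\zeta$ for all $s$.

### C.2 Useful Definitions and Results

**Proposition 1.** *In the setting of Theorem 1 with $\zeta\le1/4$:*

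1. *With $r=\sqrt2\|z'-z\|_2$, we have $\ell(z',a)-\ell(z,a)\le r$. If $r\le1$, the difference is also at most $2r\,w(z,a)$.*
2. *$R\ge3/4$, every loss $\ell(W\phi(s),a)$ is at most $4R$, and $b\le4R$.*
3. *$L_t(\phi^*)\le2\zeta$ for every task, and $L_t(W_t^*,\phi^*)=L_t(\phi^*)$ for every source task.*

*Proof.* (1) Each difference of two logits changes by at most $r$. Hence $\ell(z',a)-\ell(z,a)\le\log(1+w(z,a)(e^r-1))$, which gives both bounds. This part holds for all logit vectors.

(2) Define the log-odds
$$o(z,a)=\log\sum_{a'\ne a}e^{z_{a'}-z_a},$$
so that $\ell=\log(1+e^o)$ and $w=1/(1+e^{-o})$. For $z=W\phi(s)$, the log-odds lie within $\sqrt2R$ of $\log(|\mathcal A|-1)$. Assumption 4 provides a value $o\le-\log3$. Therefore $\sqrt2R\ge\log3$, and $o\le2\sqrt2R$ always. Thus $\ell\le\log2+2\sqrt2R\le4R$. Taking $W=0$ gives $\log|\mathcal A|\le4R$.

(3) We have $L_t(\phi^*)\le-\log(1-\zeta)\le2\zeta$. Diversity at $\phi=\phi^*$ gives $\bar d(\phi^*)\ge0$. Every summand of $\bar d(\phi^*)$ is nonpositive, so each is zero. $\square$

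We write $L^*=\frac1T\sum_tL_t(\phi^*)\le2\zeta$.

**Lemma 2 (Selection).** *Let $I$ be a finite set of candidates. For each $j\in I$, let $X_{j1},\dots,X_{jn'}$ be independent variables in $[0,4R]$, with average mean $\mu_j$ and average second moment $V_j$. Let $0<\theta\le1/(8R)$, and let $\hat\jmath$ minimize $\sum_i(X_{ji}+\theta X_{ji}^2)$. For any fixed $j$, with probability at least $1-\delta/2$,*
$$\mu_{\hat\jmath}\le\mu_j+4\theta V_j+\frac{2\log(4|I|/\delta)}{\theta n'}.$$

*Proof.* For $y\in[0,1/2]$, we have $e^{-y-y^2}\le1-y$ and $e^{y+y^2}\le1+y+4y^2$. Apply these with $y=\theta X_{ji}$, and use independence and Markov's inequality.

Let $u=\log(4|I|/\delta)/(\theta n')$. With probability at least $1-\delta/4$, every candidate $j'$ has average score at least $\mu_{j'}-u$. With probability at least $1-\delta/4$, candidate $j$ has average score at most $\mu_j+4\theta V_j+u$. Comparing the scores of $\hat\jmath$ and $j$ proves the claim. $\square$

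Part (b) uses three published results.

- **(F1)** For vectors $v_i$ in a Hilbert space and independent signs $\epsilon_i$, the variable $\|\sum_i\epsilon_iv_i\|$ has subgaussian norm at most $C(\sum_i\|v_i\|^2)^{1/2}$ (Ledoux and Talagrand, 1991, Chapter 4).
- **(F2)** Suppose a centered process indexed by $U\subset\mathbb R^d$ satisfies $\|Z_u-Z_v\|_{\psi_2}\le\|u-v\|_2$. Then $\mathbb E\sup_uZ_u$ is at most $C$ times the Gaussian width of $U$ (Vershynin, 2018, Section 8.6). That width is at most $C\sqrt{\log(2d)}\,\mathbb E\sup_u\langle\epsilon,u\rangle$ (Ledoux and Talagrand, 1991, Chapter 4).
- **(F3)** Suppose a class of $[-R,R]$-valued functions has Rademacher complexity at most $r$ on every sequence of $n$ points. For $Cr\le\alpha\le R$, it has an $\ell_\infty$ cover of radius $\alpha$ on any $n'$ points, of log-cardinality at most $C(1+nr^2/\alpha^2)\log^2(2n'R/\alpha)$. This is the fat-shattering bound of Srebro et al. (2010, Appendix A) inserted into the covering bound of Alon et al. (1997).

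### C.3 Proof of Theorem 4

Draw $n_0+1$ demonstrations. Write $\ell_i(W)$ and $g_i(W)$ for the losses on the $i$th, and let
$$F(W)=\sum_ig_i(W)+4C_\Phi^2\|W\|_F^2.$$
Let $W_0$ minimize $F$ over $\mathcal F$, and let $W_j$ minimize $F-g_j$. Put $\Delta_j=g_j(W_j)-g_j(W_0)$, and let $w_j$ be the wrong-action probability of $W_0$ on example $j$. By exchangeability and the optimality of $W_0$,
$$\mathbb E\,G_t(\hat W,\phi)=\frac{\mathbb E\sum_j[g_j(W_0)+\Delta_j]}{n_0+1},\qquad\mathbb E\sum_jg_j(W_0)\le(n_0+1)G^\circ+4R^2.\tag{2}$$

The optimality conditions give $c_i\in[1,2]$ and $\kappa\ge0$ such that
$$\sum_ic_i\nabla\ell_i(W_0)=-\mu W_0,\qquad\mu=8C_\Phi^2+\kappa,\tag{3}$$
where $\kappa=0$ unless $\|W_0\|_F=C_{\mathcal F}$. If $W_0$ is on the boundary, then $\langle W_0,W_0-W\rangle\ge\frac12\|W-W_0\|_F^2$ for all $W\in\mathcal F$. In either case, for all $W\in\mathcal F$,
$$F(W)-F(W_0)\ge\kappa\langle W_0,W_0-W\rangle+4C_\Phi^2\|W-W_0\|_F^2\ge\frac\mu2\|W-W_0\|_F^2.$$

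Let $r_j=\sqrt2C_\Phi\|W_j-W_0\|_F$. The optimality of $W_j$ and Proposition 1(1) give
$$\frac{\mu r_j^2}{4C_\Phi^2}\le F(W_j)-F(W_0)\le\Delta_j\le2r_j.$$
Hence $r_j\le8C_\Phi^2/\mu\le1$. The second bound in Proposition 1(1) now applies, and yields
$$\Delta_j\le4w_jr_j\le32C_\Phi^2w_j/\mu.\tag{4}$$
In particular $\Delta_j\le4w_j\le4g_j(W_0)$. Together with (2), this proves (i).

For (ii), let $p_i$ be the softmax distribution of $W_0$ on example $i$, and let $z_i^\sharp=W^\sharp\phi(s_i)$. The margin condition gives
$$-\langle\nabla\ell_i(W_0),W^\sharp\rangle=\sum_{a\ne a_i}p_i(a)\,(z^\sharp_{i,a_i}-z^\sharp_{i,a})\ge w_i.$$
Taking the inner product of (3) with $W^\sharp$ shows that
$$\sum_iw_i\le\mu\langle W_0,W^\sharp\rangle\le\mu C_{\mathcal F}^2.$$
The multiplier $\mu$ therefore cancels when we sum (4), and $\sum_j\Delta_j\le32R^2$. Substituting into (2) proves (ii). $\square$

### C.4 Proof of Theorem 5 for Rule (a)

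The rule uses $J=\lceil\log_2(2/\delta)\rceil$ fitting blocks per task, each of size $n_0=\lfloor N/(2J)\rfloor$. Thus $n_0+1\ge N/(2J)$.

Let $\alpha=1/(16n)$, and let $\tilde\phi\in\Phi_0$ be nearest to $\phi^*$. Replacing $\phi^*$ by $\tilde\phi$ changes logit differences and $\ell$ by at most $\sqrt2\alpha$, and changes $g$ by at most $3\alpha$. So $W_t^\sharp$ has margin at least $\log3-\sqrt2\alpha\ge1$ on $\tilde\phi$. Also, since $g=\ell$ at $(W_t^*,\phi^*)$,
$$\frac1T\sum_t\min_{W\in\mathcal F}G_t(W,\tilde\phi)\le L^*+3\alpha.$$

Apply Theorem 4(ii) and Markov's inequality to the task-averaged excess of $G_t$, which is nonnegative. With probability at least $1/2$, a given block produces heads $\tilde W_t$ with
$$\frac1T\sum_tG_t(\tilde W_t,\tilde\phi)\le L^*+\eta,\qquad\eta=\frac{144JR^2}{N}+3\alpha\lesssim\frac{R^2\log(1/\delta)}N.\tag{5}$$
The blocks are independent, so some block satisfies (5) with probability at least $1-\delta/2$. Condition on the fitting data and fix such a block.

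We next bound the average second moment $V$ of this candidate's log loss. Since $L_t(\phi^*)$ is a minimum over heads,
$$\frac1T\sum_tL_t(\tilde W_t,\tilde\phi)\ge L^*-\sqrt2\alpha.$$
Subtracting this from (5) shows that $(\ell-b)_+$ has average mean at most $2\eta$. Since $\ell^2\le b\ell+4R(\ell-b)_+$,
$$V\le b(2\zeta+\eta)+8R\eta\le2b\zeta+12R\eta.$$

Apply Lemma 2 to the $J|\Phi_0|$ candidates, with $n'\ge n/2$ and $\theta=\min\{1/(8R),\sqrt{K/(b\zeta n)}\}$. The selected candidate has average risk at most
$$L^*+\eta+4\theta V+\frac{CK}{\theta n}\le L^*+C'\left(\eta+\frac{RK}n+\sqrt{\frac{b\zeta K}{n}}\right).$$
Its average risk is at least $L^*+\bar d(\hat\phi)$, which proves the claim. $\square$

### C.5 Proof of Theorem 5 for Rule (b)

Let $\mathcal G$ be the class of scalar functions $(t,s,a)\mapsto(W_t\phi(s))_a$, with $\phi\in\Phi$ and $W_1,\dots,W_T\in\mathcal F$.

**Lemma 3.** *On every sequence of $n$ points, the Rademacher complexity of $\mathcal G$ is at most*
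$$r=C\sqrt{\log(2nD)}\,C_{\mathcal F}\bar{\mathfrak R}_n(\Phi)+R/\sqrt N.$$

*Proof.* Fix points $(t_i,s_i,a_i)$, of which $n_t$ belong to task $t$. Maximizing over the heads shows that the complexity equals $(C_{\mathcal F}/n)\,\mathbb E\sup_\phi\sum_tX_t(\phi)$, where
$$X_t(\phi)=\Big\|\sum_{i:t_i=t}\epsilon_i\,\mathbf e_{a_i}\phi(s_i)^\top\Big\|_F.$$
The means satisfy $\sum_t\mathbb EX_t(\phi)\le C_\Phi\sum_t\sqrt{n_t}\le C_\Phi\sqrt{nT}$, which gives the second term of $r$.

By the triangle inequality and (F1), $X_t(\phi)-X_t(\phi')$ has squared subgaussian norm at most $C\sum_{i:t_i=t}\|\phi(s_i)-\phi'(s_i)\|_2^2$. These variables are independent across $t$. Hence $\sum_t(X_t-\mathbb EX_t)$ has subgaussian increments with respect to the vectors $(\phi(s_i))_{i\le n}\in\mathbb R^{nD}$. Applying (F2) gives the first term. $\square$

Let $P_n$ denote the mean over the source sample, and $P$ the task-averaged population mean.

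**Lemma 4.** *Fix $\kappa\in(0,1]$ and $f\in\{\ell,w^2\}$. With probability at least $1-\delta/2$, for all representations and source heads,*
$$|Pf-P_nf|\le\kappa(Pw^2+P_nw^2)+\tilde O(x)/\kappa.$$

*Proof.* Draw an independent copy of each demonstration and condition on all $2n$ points. We regard $f$ and $w$ as vectors in $\mathbb R^{2n}$. For such a vector $v$, let $S(v)=\sum_i\epsilon_i(v_i'-v_i)$, where the random signs swap each point with its copy.

Let $\alpha_j=R2^{-j}$ for $0\le j\le j_*$. Here $j_*$ is the last index with $\alpha_j\ge Cr$, or $0$ if there is none. Then $j_*\lesssim\log(2n)$ and $\alpha_{j_*}\lesssim r$. By (F3), the logits on the $2n$ points have $\ell_\infty$ covers of radius $\alpha_j$ and log-cardinality at most $\Gamma/\alpha_j^2$, where
$$\Gamma=Cnr^2\log^2(2n|\mathcal A|)=\tilde O(nx).$$
For $j=0$, the zero function alone is a cover.

The log-odds $o$ are $2$-Lipschitz in $\ell_\infty$. As a function of $o$, $f$ is increasing with derivative at most $w$, and $w$ is increasing. Let $o_j$ be the log-odds of the nearest cover element at level $j$, and set $f_j=f(o_j-2\alpha_j)$. Since $o-4\alpha_j\le o_j-2\alpha_j\le o$,
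$$0\le f-f_j\le4\alpha_jw.$$
Also $f\le8Rw$, because $\ell\le2w$ when $w\le1/2$ and $\ell\le4R$ always. With $f_{-1}=0$, it follows that $|f_j-f_{j-1}|\le8\alpha_jw$ for every $j\ge0$.

At level $j$ there are at most $\exp(2\Gamma/\alpha_j^2)$ possible increments. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-u}$, all increments at all levels satisfy
$$|S(f_j-f_{j-1})|\lesssim\alpha_j\|w\|_2\sqrt{\Gamma/\alpha_j^2+u+\log(2j_*+2)}\lesssim\|w\|_2\sqrt{\Gamma+R^2u}.$$
By Cauchy–Schwarz, the remainder satisfies $|S(f-f_{j_*})|\lesssim r\sqrt n\|w\|_2\lesssim\sqrt\Gamma\|w\|_2$. Summing over levels and applying the AM–GM inequality gives, on the same event,
$$Z':=\sup\big[|S(f)|-\kappa\|w\|_2^2\big]\le A+Bu,$$
where $A=C(j_*+2)^2\Gamma/\kappa$ and $B=C(j_*+2)^2R^2/\kappa$. Integrating this tail bound gives $\mathbb E\exp((Z'-A)/(2B))\le2$.

Let $Z=n\sup[|Pf-P_nf|-\kappa(Pw^2+P_nw^2)]$. The swaps preserve the law of the double sample, so Jensen's inequality over the copies gives $\mathbb E\exp((Z-A)/(2B))\le2$ as well. Markov's inequality completes the proof. $\square$

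Apply Lemma 4 with $f=w^2$ and $\kappa=1/2$. Each of $Pw^2$ and $P_nw^2$ is then at most three times the other plus $\tilde O(x)$. Apply it again with $f=\ell$ and $\kappa=\theta/4$. With probability at least $1-\delta$, we obtain uniformly
$$P\ell\le P_n(\ell+\theta w^2)+\tilde O(x)/\theta,$$
$$P_n(\ell+\theta w^2)\le P\ell+4\theta Pw^2+\tilde O(x)/\theta.$$

Use the first inequality at the selected model. Use the second at the true model, where $Pw^2\le P\ell^2\le2b\zeta$. This gives $\bar d(\hat\phi)\le8\theta b\zeta+\tilde O(x)/\theta$. The choice $\theta=\min\{1,\sqrt{x/(b\zeta)}\}$ proves the claim. $\square$

### C.6 Proof of Theorem 6

We have $\ell\le g\le2\ell$. By Theorem 4(i) and Markov's inequality, with probability at least $1-\delta/2$, one of the $J$ target blocks produces a head with risk
$$\mu\lesssim L_\tau(\hat\phi)+JR^2/M.$$
The second moment of its loss is at most $4R\mu$. By Lemma 2 with $\theta=1/(8R)$, the selected head has risk at most $3\mu+CR\log(4J/\delta)/M$, except with probability $\delta/2$. Since $R\ge3/4$ and $J\lesssim\log(1/\delta)$, the result follows. $\square$

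### C.7 Proof of Theorem 1

If $\zeta>1/4$, the bound follows from $\operatorname{Err}\le H$. Otherwise, diversity and Proposition 1(3) give $L_\tau(\hat\phi)\le2\zeta+\bar d(\hat\phi)/\sigma$. The target data are independent of $\hat\phi$, so Theorems 5 and 6 hold together with probability at least $1-2\delta$. Lemma 1 and $w\le\ell$ give $\operatorname{Err}(\hat\pi)\le H^2L_\tau(\hat W_\tau,\hat\phi)$. Combining these bounds proves the theorem. $\square$

### C.8 Proof of Theorem 2

**Normalization.** Let $\mathcal A=\{\pm1\}$, and describe representations by the rescaled features $z=\sqrt2C_{\mathcal F}\phi(s)$. Assumption 1 becomes $\|z\|_2\le\sqrt2R$. Heads correspond to vectors $u$ in the unit ball, and the loss on action $a$ is $\lambda(a\langle u,z\rangle)$, where $\lambda(y)=\log(1+e^{-y})$. A margin of $m$ suffices for Assumption 4. For a feature distribution $Q$, let
$$\mathcal L(Q)=\min_{\|u\|_2\le1}\mathbb E_Q\,\lambda(\langle u,z\rangle).$$

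**Dynamics.** In each task, the expert's action earns reward $1$ and the other action earns $0$. A source task redraws its state from the initial distribution at every step. The target task does the same after the expert's action, but after the other action it moves to an absorbing state with zero reward. In both cases the expert is optimal and $\nu_{\pi^*}=\rho$.

If a policy errs with probability $\bar w$ under the target's initial distribution, its value $V$ solves $V=(1-\bar w)(1+\gamma V)$. Therefore
$$\operatorname{Err}=\frac{\bar w}{(1-\gamma)(1-\gamma+\gamma\bar w)}\ge\tfrac12\min\{H,H^2\bar w\}.\tag{6}$$

**A two-point family.** Let $z_0=(m+2,-m)$ and $z_1=(0,m^2)$. Let $Q_p$ give mass $p$ to $z_1$ and the rest to $z_0$. For $y\in[0,m]$, define the unit vector
$$u(y)=\big(\sqrt{1-y^2/m^4},\ y/m^2\big).$$
It has margin $y$ on $z_1$ and a margin $a(y)\in[m,m+2]$ on $z_0$. The negative gradient of the risk under $Q_p$ at $u(y)$ is a positive multiple of $u(y)$ when
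$$\frac p{1-p}=\frac{1+e^y}{1+e^{a(y)}}\cdot\frac{m+(m+2)u_2(y)/u_1(y)}{m^2}.$$
Call the solution $p(y)$. By convexity, $u(y)$ minimizes the risk under $Q_{p(y)}$. The first factor on the right lies in $[0.13,2]\cdot e^{y-m}$ and the second in $[1,1.13]/m$. Hence
$$0.1\,e^{y-m}/m\le p(y)\le3\,e^{y-m}/m.\tag{7}$$

**Definition 2 (Confusable Pair).** Let $Z=-Z$ be a finite subset of the ball of radius $R$. Consider two priors, called good and bad, over distributions on $Z$. They form a confusable pair with gap $\Delta>0$ if the following conditions hold.

- **(P1)** Each good $Q$ has a risk minimizer $u_Q$ and a vector $u_Q^\sharp$ in the unit ball. Their inner products with each $z\in Z$ have the same nonzero sign, which is positive on the support of $Q$. For all $z\in Z$, $|\langle u_Q^\sharp,z\rangle|\ge m$ and $\lambda(|\langle u_Q,z\rangle|)\le b$.
- **(P2)** $\mathcal L(Q')\ge\mathcal L(Q)+\Delta$ for every good $Q$ and bad $Q'$.
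- **(P3)** Draw $T$ distributions independently from a prior, and $N$ points from each. The resulting laws satisfy $\mathbb P_{\rm good}(E)\le4e^{k/32}\mathbb P_{\rm bad}(E)+1/4$ for every event $E$.

Integrating over level sets extends (P3) to expectations of $[0,1]$-valued functions.

**Lemma 5 (Reduction).** *Given a confusable pair with gap $\Delta$, let*
$$p=\min\left\{\frac12,\ \frac k{8M},\ \max\left(p(0),\frac\Delta{\sigma m^2}\right)\right\}.$$
*Every learner has $\bar w\ge p/8$ with probability at least $1/3$ on some instance allowed by Theorem 2.*

*Proof.* Index representations by $\beta\in\{\pm1\}^k$. A state is a pair $(X,Y)$, where $X=(X_\beta)_\beta\in Z^{2^k}$ and $Y\in\{\oplus,\ominus,\dagger\}\cup[k]$. Representation $\beta$ has features $(X_\beta,\psi_\beta(Y))$, where
$$\psi_\beta(\oplus)=\psi_\beta(\dagger)=z_0,\qquad\psi_\beta(\ominus)=-z_0,\qquad\psi_\beta(j)=\beta_jz_1.$$
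Both parts have norm at most $R$. Draw the true index $\beta$ uniformly.

For each source task $t$, draw $Q_{t,\beta}$ from the good prior and every other $Q_{t,\beta'}$ from the bad prior, all independently. In that task, the coordinates $X_{\beta'}\sim Q_{t,\beta'}$ are independent, and $Y$ is independently uniform on $\{\oplus,\ominus\}$. The true head is $(u_{Q_{t,\beta}},0)$, so every demonstrated source action is $+1$.

In the target task, $X$ is uniform on $\{X^\circ,-X^\circ\}$ for a fixed $X^\circ$. Independently, $Y=\oplus$ with probability $1-p$, and $Y=j$ with probability $p/k$ for each $j\in[k]$. States with $Y=\dagger$ are absorbing. The true head is $(0,u(m))$, so the expert plays $\beta_j$ when $Y=j$. Condition (P1) and the margins of $u(m)$ give Assumptions 3 and 4 and the bound $b$.

*Diversity.* In each task, one part of the features is symmetric and independent of the other part and of the action. By Jensen's inequality, an optimal head can ignore that part. Thus $\bar d$ is zero at $\beta$, and by (P2) it is at least $\Delta$ at every $\beta'\ne\beta$.

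Suppose $\beta'$ differs from $\beta$ in a fraction $h$ of its coordinates. Since $\lambda(-y)-\lambda(y)=y$, replacing $\beta$ by $\beta'$ adds exactly $phm^2u_2$ to the target risk of the head $(0,u)$. The optimal target risk therefore increases by at most $pm^2$.

If $p\le p(0)$, it does not increase at all. Indeed, the gradient of the risk under $Q_p$ at $(1,0)$ then has a negative first coordinate and a nonnegative second coordinate. By convexity, no feasible $u$ with $u_2>0$ has smaller risk than $(1,0)$, so some minimizer has $u_2\le0$. In both cases, the choice of $p$ gives $\sigma$-diversity.

*Error.* The expected number of target draws with $Y\in[k]$ is at most $k/8$. Hence at least $k/2$ indices are unseen with probability at least $3/4$. Let $E$ be the event that this happens and that $\bar w<p/8$.

Consider a reference experiment in which every source coordinate, including coordinate $\beta$, uses the bad prior. In that experiment, the unseen signs $\beta_j$ are independent and uniform given the learner's data and randomness. The error probabilities at unseen indices are therefore independent variables in $[0,1]$ with mean $1/2$. On $E$, their sum is at most $k/8$. Hoeffding's inequality bounds the reference probability of $E$ by $e^{-k/16}$.

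Given $\beta$, the two experiments differ only in source coordinate $\beta$. By (P3), the true probability of $E$ is at most $4e^{-k/32}+1/4<1/3$. Thus $\bar w\ge p/8$ with probability at least $3/4-1/3>1/3$. Some fixed instance attains at least this average. $\square$

**Lemma 6 (Constructions).** *There are confusable pairs with each of the following gaps:*

*(i) $\Delta\gtrsim m^{-1}\min\{1,Rk/n\}$;*

*(ii) $\Delta\gtrsim m^{-1}\min\{\zeta,\sqrt{b\zeta k/n}\}$;*

*(iii) $\Delta\gtrsim\Lambda^{-5}\min\{1,R^2/N\}$.*

*Proof of (i).* Let $Z=\{\pm m,\pm R\}\subset\mathbb R$. The good distribution is the point mass at $m$, and $u_Q=u_Q^\sharp=1$ gives (P1). The bad distribution moves mass $q=\min\{1/4,k/(64n)\}$ to $-R$. Since $(1-q)^n\ge e^{-k/32}$, (P3) holds.

If $u\ge1/m$, the bad risk is at least $(1-q)\lambda(m)+qR/m\ge\lambda(m)+qR/(2m)$. If $u<1/m$, it is at least $\frac34\lambda(1)\ge\lambda(m)+1/5$. This gives (P2).

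*Proof of (ii).* Let $Z=\{\pm z_0,\pm z_1\}$, $y=\log(1/b)\in(0,m-10]$ and $p=p(y)$. By (7), $bp\asymp\zeta/m$. The good distribution is $Q_p$, and $u(y)$ and $u(m)$ give (P1). The bad distribution is $Q_{p'}$, where
$$p'=(1+\eta)p,\qquad\eta=\min\big\{1,\sqrt{k/(64pn)}\big\}.$$
By (7), $p'\le2p\le p(y+5)\le1/2$.

The map $q\mapsto\mathcal L(Q_q)$ is a minimum of affine functions, so it is concave. At $q=p(y+5)$ it has the supergradient
$$\lambda(y+5)-\lambda(a(y+5))\ge\tfrac12e^{-y-5}-e^{-y-10}\gtrsim b.$$
Hence $\mathcal L(Q_{p'})-\mathcal L(Q_p)\gtrsim b\eta p$, which gives the stated gap.

Finally, $\chi^2(Q_p\Vert Q_{p'})\le2\eta^2p\le k/(32n)$. Under the good law, the likelihood ratio of the $n$ points therefore has mean at most $e^{k/32}$. It exceeds $4e^{k/32}$ with probability at most $1/4$, which gives (P3).

*Proof of (iii).* Let $d=\lfloor cR^2/\Lambda^5\rfloor\ge1$ and $h=\lceil\log_2(4Td)\rceil\lesssim\Lambda$. Form $d$ disjoint directed graphs, each on its own copy of $\{0,\dots,h\}\times\{\pm1\}$. Each graph has signs $\xi_1,\dots,\xi_h$ and the $2h+1$ edges
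$$(i-1,\iota)\to(i,\iota\xi_i)\quad(i\in[h],\ \iota=\pm1),\qquad(h,+1)\to(0,+1).$$

Under the good prior, the signs of each graph are drawn independently of the other graphs, uniformly subject to $\prod_i\xi_i=-1$. Each graph is then a single directed path through all its vertices. Under the bad prior the product is $+1$, and each graph contains a directed cycle.

Give an edge $v\to v'$ the feature $(R/2)(\mathbf e_{v'}-\mathbf e_v)$ and the mass
$$q=\min\left\{\frac1{4N},\frac1{2d(2h+1)}\right\}.$$
Put the remaining mass on $R\mathbf e_0$, where $\mathbf e_0$ is an additional coordinate. Let $Z$ consist of $\pm R\mathbf e_0$ and the features of all ordered pairs of distinct vertices in the same graph.

For a good distribution, let $m'=m+\log(2/q)\lesssim\Lambda$. Assign weight $m'/R$ to $\mathbf e_0$, and weight $2im'/R$ to the vertex in position $i=0,\dots,2h+1$ along each path. The squared norm of this head is at most $(m'/R)^2(1+4d(2h+2)^3)$, which is at most $1$ when $c$ is small enough. Its risk is $\lambda(m')\le q\lambda(m)$.

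Every support point has mass at least $q$, so a risk minimizer has margin at least $m$ on each of them. Its weights thus increase along every path, and its absolute margin is at least $m$ on all of $Z$. This gives (P1) with $u_Q^\sharp=u_Q$.

For a bad distribution, the margins around each cycle sum to zero. Each graph therefore has an edge with loss at least $\log2$. This gives (P2) with $\Delta=dq\log2-q\lambda(m)\ge dq/2$.

To prove (P3), generate each draw by first choosing its graph, layer and starting vertex, and then looking up at most one sign $\xi_i$. The first step does not depend on the signs. In a given graph and task, all $h$ signs are looked up with probability at most $(2qN)^h\le2^{-h}$. The probability that this happens anywhere is at most $Td\,2^{-h}\le1/4$. Otherwise, the signs that are looked up are independent and uniform under both priors. The two laws are thus within total variation distance $1/4$. $\square$

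**Completing the proof.** Let $\varepsilon=R^2/N+Rk/n+\sqrt{b\zeta k/n}$. If $\sqrt{b\zeta k/n}>\zeta$, then $\sqrt{b\zeta k/n}\le Rk/n$. So one of the pairs in Lemma 6 has gap $\Delta\gtrsim\Lambda^{-5}\min\{1,\varepsilon\}$. Since $p(0)\asymp\zeta/m$ and $\sigma\le1$, Lemma 5 gives, with probability at least $1/3$,
$$\bar w\gtrsim\Lambda^{-7}\min\{1,\ k/M,\ \zeta+\varepsilon/\sigma\}.$$

For the term $R^2/M$, take a single representation and let $k_0=\lfloor R^2/m^2\rfloor-1\ge128$. State $j\in\{0,\dots,k_0\}$ has feature $R\mathbf e_j$, and the absorbing state has feature $R\mathbf e_0$. The source distributions are uniform on $\{0,\dots,k_0\}$, and the source experts always play $+1$. By symmetry, the source risk minimizer has margin $R/\sqrt{k_0+1}\ge m$ in every state. We take it as the true source head, so diversity holds.

The target head is $(m/R)(\mathbf e_0+\sum_j\beta_j\mathbf e_j)$, with independent uniform signs $\beta_j$. Spread target mass $p=\min\{1/2,k_0/(8M)\}$ evenly over $[k_0]$ and put the rest on state $0$. The source data are independent of $\beta$, so the unseen-index argument of Lemma 5 applies directly. With probability at least $1/3$,
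$$\bar w\ge p/8\gtrsim m^{-2}\min\{1,R^2/M\}.$$

Choosing the construction with the larger bound and applying (6) proves the theorem. $\square$

### C.9 Proof of Theorem 3

We use the normalization and dynamics of Appendix C.8. Every expert always plays $+1$. Let
$$q=\frac{\zeta}{4m},\qquad a=\log\frac{1-q}q\in[1,2m],\qquad\Delta=\frac R{24}\sqrt{\frac qN}.$$
The hypothesis on $N$ says that $Nq\ge2R^2$, so $\Delta\le q/24$. The binary entropy $h(q)$ lies in $[q,\zeta/2]$. Define $m_1$ by $\lambda(m_1)=h(q)-\Delta$. Then $0<m_1\le\log(2/q)\le R$.

Source states are triples $(\xi,j,\iota)$ with independent coordinates. The sign $\xi$ equals $-1$ with probability $q$, the sign $\iota$ is uniform, and $j$ is uniform on $[D-1]$. Choose $D$ so large that all $n$ sampled indices are distinct with probability at least $0.99$.

The target task has two further states, $\bullet$ with mass $p=\min\{1,\Delta/\sigma\}$ and $\circ$ with the remaining mass, as well as the absorbing state.

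The true representation equals $m_1\mathbf e_0$ everywhere, and every true head is $\mathbf e_0$. The other representation $\phi'$ equals $R(\xi\mathbf e_0+\iota\mathbf e_j)$ on source states, $0$ at $\bullet$, and $m_1\mathbf e_0$ elsewhere. Assumptions 1–4 hold with $b=\zeta$.

By Jensen's inequality in $\iota$, the optimal source head for $\phi'$ can be taken along $\mathbf e_0$. It is $(a/R)\mathbf e_0$, with risk $h(q)$. Thus $\bar d(\phi')=\Delta$. The target risk difference is $p(\log2-\lambda(m_1))\le\Delta/\sigma$, so the tasks are $\sigma$-diverse.

The minimal empirical risk of $\phi^*$ is exactly $h(q)-\Delta$. On $\phi'$, the empirical risk of $(a/R)\mathbf e_0$ has mean $h(q)$ and variance at most $a^2q/n$. By Chebyshev's inequality, it is below $h(q)+\Delta$ except with probability $576a^2/R^2$.

Let $n_t$ count the examples of task $t$ with $\xi=-1$. By Chebyshev's and Markov's inequalities, at least half of the tasks have $n_t\ge Nq/2\ge R^2$, except with probability $4/R^2$. In each such task, add $\sum\iota\,\mathbf e_j/(2\sqrt{n_t})$ to the head, where the sum runs over those $n_t$ examples.

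When the sampled indices are distinct, the modified head stays in the unit ball. It raises each of these $n_t$ margins from $-a$ by $R/(2\sqrt{n_t})\le1/2$ and leaves the other margins unchanged. Since $|\lambda'|\ge1/2$ on the negative half-line, the task's total loss falls by at least $R\sqrt{n_t}/4\ge R\sqrt{Nq}/6$. The overall empirical risk therefore falls by at least $2\Delta$, to below $h(q)-\Delta$.

For $R\ge Cm$, these events hold together with probability at least $1/2$, and ERM then selects $\phi'$. Every head on $\phi'$ errs with probability $1/2$ at $\bullet$. Hence $\bar w\ge p/2$, and (6) completes the proof. $\square$

## D Algorithm Details

**Training phase, rule (a).**

1. Set $J=\lceil\log_2(2/\delta)\rceil$ and $\theta=\min\{1/(8R),\sqrt{K/(b\zeta n)}\}$.
2. In each source task, reserve $\lceil N/2\rceil$ demonstrations for validation. From the rest, form disjoint blocks $S_{t,1},\dots,S_{t,J}$ of size $\lfloor N/(2J)\rfloor$, possibly empty.
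3. For each $(\phi,j)\in\Phi_0\times[J]$, compute the heads $\operatorname{Fit}(\phi,S_{t,j})$ for $t\in[T]$.
4. Return the representation of the pair $(\phi,j)$ with the smallest sum of $\ell+\theta\ell^2$ over all validation demonstrations.

**Training phase, rule (b).** Set $\theta=\min\{1,\sqrt{x/(b\zeta)}\}$. Return the representation of a minimizer of $P_n(\ell+\theta w^2)$ over $\Phi\times\mathcal F^T$. Optimization error $1/n$ does not affect the guarantee, and any known upper bound on $x$ may replace $x$ throughout.

**Transfer phase.** Run steps 2–4 of rule (a) on the $M$ target demonstrations, with $\Phi_0=\{\hat\phi\}$, the same $J$, and $\theta=1/(8R)$. Return the selected head $\hat W_\tau$.
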